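# On the limits of partial optimality certificates for complete graphs with Gaussian potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial optimality certificate proves that certain variables of a Markov random field take stated values in a minimum energy configuration. In this paper we ask how many variables can be certified in polynomial time. We study the complete graph on $n$ nodes with a fixed number of labels, independent $N(0,1)$ node potentials and independent $N(0,\sigma^2)$ edge potentials, where $n^{-1+\varepsilon}\le\sigma\le n^{-1/2-\varepsilon}$. With two labels, tree-reweighted message passing certifies no variable in this range, with high probability. We give a spectral certificate that is valid on every input, and that with high probability leaves undecided only a fraction $O(\sigma^3n^2\log n)$ of the variables. For two labels we prove a matching lower bound for all polynomial-time methods that never err. This bound is conditional on the hardness of a form of non-Gaussian component analysis, for which we prove a low-degree lower bound. Under this hypothesis, the threshold for efficient certification in the binary model is $\sigma\asymp(n^2\log n)^{-1/3}$.

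## 1 Introduction

Finding a minimum energy configuration of a Markov random field (MRF) is intractable in general. It is often possible, however, to determine part of such a configuration and to prove that this part is correct. Kolmogorov and Wainwright [1] showed that tree-reweighted (TRW) max-product message passing [2] does this for binary variables: a label singled out by weak tree agreement belongs to a global optimum. They then measured the fraction of variables so determined in random problems. On complete graphs it collapses when the coupling strength $\sigma$ passes the scale $1/n$.

A variable feels a typical field of only $\sigma\sqrt n$ from its neighbours, so most optimal labels remain easy to guess until $\sigma$ approaches $n^{-1/2}$. This raises the question of whether the collapse at $1/n$ is a weakness of TRW, or a limit on efficient certification itself.

The main contribution of this paper is to answer this question for independent centred Gaussian potentials with $n^{-1+\varepsilon}\le\sigma\le n^{-1/2-\varepsilon}$. The answer is governed by
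$$\delta:=\sigma^3n^2\log n .$$
First, for any fixed number of labels, we give a polynomial-time algorithm that never errs and, with high probability, certifies all but $O(\delta n)$ variables (Theorem 2). It therefore tolerates couplings almost $n^{1/3}$ times stronger than TRW does. Second, for two labels and under a hardness hypothesis, every polynomial-time algorithm that never errs leaves an expected fraction $\Omega(\min\{1,\delta\})$ undecided, and a fraction $1-o(1)$ if $\delta\to\infty$ (Theorem 3). The two bounds match, including the logarithm. Above the threshold, one can still compute almost all optimal labels (Corollary 1), but under the hypothesis one can vouch for almost none of them individually.

Earlier work on partial optimality includes roof duality [3], probing [4], and multi-label methods based on auxiliary submodular problems or the linear programming (LP) relaxation [5, 6]. These works prove that their output is correct, and sometimes that it is maximal within a class of certificates. Our results concern instead the number of certified variables, and compare it with what any efficient method can achieve. We know of no earlier guarantee of this kind in the range above.

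Several of our tools are borrowed. The certificate combines dead-end elimination [7] with the eigenvalue shift of Hammer and Rubin [8]. Helmberg [9] fixes variables by comparing semidefinite bounds with the energy of a known configuration. We use the spectral bound differently, to limit the field that can act on a variable. Counting local minima by their first moment goes back to [10, 11]. The lower bound follows the quiet planting strategy that Bandeira, Kunisky and Wein [12] used for certifying the optimal value of a spin glass, and it uses Gaussian conditioning as in [13].

Section 2 fixes notation. Section 3 discusses TRW and introduces the certificate, and Section 4 analyses its performance. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

**Energy functions and sound algorithms:** Each of $n$ nodes takes one of $q\ge2$ labels, and
$$E(\mathbf x)=\sum_s\theta_s(x_s)+\sum_{s<t}\theta_{st}(x_s,x_t).$$
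We consider algorithms that label some nodes and leave the others *undecided*. An algorithm is *sound* if, on every input, each label that it assigns occurs at that node in some optimal configuration. Running times count arithmetic operations on real numbers.

**Margins and interactions:** Fix a reference configuration $\mathbf y$, and let $I=\{(s,j):j\ne y_s\}$. The *margin* $m_i$ of $i=(s,j)$ is the change in energy when $y_s$ alone is replaced by $j$. For $i=(s,j)$ and $i'=(t,k)$ with $s\ne t$, put
$$W_{ii'}=-\tfrac12\big[\theta_{st}(j,k)-\theta_{st}(j,y_t)-\theta_{st}(y_s,k)+\theta_{st}(y_s,y_t)\big],$$
and put $W_{ii'}=0$ if $s=t$. Encode a configuration $\mathbf x$ by $z\in\{0,1\}^I$, where $z_{(s,j)}=1$ if and only if $x_s=j$. Then
$$E(\mathbf x)-E(\mathbf y)=m\cdot z-z^\top Wz. \tag{1}$$
If $\mathbf x$ is optimal, resetting one node to its label in $\mathbf y$ cannot lower the energy. Hence
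$$z_i=1\ \Longrightarrow\ m_i\le2(Wz)_i. \tag{2}$$

For $u\in\mathbb R^I$ we write $|u|$ for the size of its support, and $\Gamma(u)=\sum_i|u_i||m_i|$. Unmarked norms are Euclidean or spectral, and $a_\pm=\max\{\pm a,0\}$.

**The random model:** All probabilistic statements about $E$ are made under two standing assumptions.

**A1.** The number $q$ is fixed. The entries $\theta_s(j)\sim N(0,1)$ and $\theta_{st}(j,k)\sim N(0,\sigma^2)$ are independent, and $\sigma$ is known.

**A2.** For a fixed $\varepsilon>0$, we have $n^{-1+\varepsilon}\le\sigma\le n^{-1/2-\varepsilon}$.

Put $\beta=\sigma\sqrt n$ and $\gamma=\beta^2\log n$, so that $\delta=\sigma\gamma n$. Assumption A2 gives $\beta\le n^{-\varepsilon}$, $\beta^2n\ge n^{2\varepsilon}$ and $\sigma\le\beta^2n^{-\varepsilon}$. The letters $c,C$ denote positive constants that do not depend on $n$ or $\sigma$, and may change from line to line. We take $n$ large, and write *whp* for "with probability $1-o(1)$".

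**Binary variables:** For $q=2$ we use labels $\pm1$. Up to an additive constant,
$$E(\mathbf x)=-\tfrac12\Big(\sum_sh_sx_s+\sum_{s<t}J_{st}x_sx_t\Big), \tag{3}$$
where $h_s\sim N(0,2+(n-1)\sigma^2)$ and $J_{st}\sim N(0,\sigma^2)$ are independent. The rest of $\theta$ is independent of $(h,J)$, so we may regard $(h,J)$ as the input. Here $m_s=y_s(h+J\mathbf y)_s$ and $W_{st}=y_sJ_{st}y_t$, and whp $\|J\|\le3\beta$. Up to a factor $1+o(1)$ in $h$, this is the complete graph model of [1, Section 5] with mixing parameter $\alpha=1/2$.

## 3 Partial optimality certificates

**Weak tree agreement:** For binary variables, a TRW fixed point with weak tree agreement determines a set $V^{\rm fix}$ of certified nodes [1, Theorem 2]. The proof of [1, Theorem 4] constructs from it an optimal solution of the LP relaxation whose node marginals are point masses on $V^{\rm fix}$ and uniform elsewhere.

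**Proposition 1.** *Assume A1, A2 and $q=2$. Then whp $V^{\rm fix}$ is empty at every fixed point with weak tree agreement.*

*Proof.* Let $U=V^{\rm fix}$, with labels $\mathbf y_U$. In the optimal LP solution just described, an edge with one end in $U$ contributes zero to (3). An edge with no end in $U$ contributes at least $-|J_{st}|/2$. There is also a feasible solution in which all nodes are uniform and every edge contributes $-|J_{st}|/2$. Comparing the two gives
$$h_U\cdot\mathbf y_U+\tfrac12\mathbf y_U^\top J_{UU}\mathbf y_U\ \ge\ \tfrac12\sum_{s\in U}\sum_t|J_{st}|.$$
Whp, for all $U$, the left side is at most $C|U|\sqrt{\log n}$ and the right side is at least $|U|\sigma n/3$. Since $\sigma n\ge n^\varepsilon$, the set $U$ is empty. □

**A spectral certificate:** Dead-end elimination bounds the right side of (2) by allowing all other nodes to change. An eigenvalue bound shows that an optimal configuration can afford only a few changes.

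**Theorem 1.** *Take any energy and any $\mathbf y$. Let $D=\operatorname{diag}(D_i)$ satisfy $D\succeq W$, let $\lambda\ge0$, and put*
$$B_i=\sum_{i'\in I}\big(W_{ii'}-\lambda(m_{i'}-D_{i'})\big)_+ .$$
*If $m_i>2B_i$ for $i=(s,j)$, then no optimal configuration has $x_s=j$.*

*Proof.* Let $z$ encode an optimal configuration. Since $z_i^2=z_i$, equation (1) gives
$$\sum_i(m_i-D_i)z_i\le m\cdot z-z^\top Wz\le0. \tag{4}$$
Therefore $(Wz)_i\le\sum_{i'}\big(W_{ii'}-\lambda(m_{i'}-D_{i'})\big)z_{i'}\le B_i$. Now apply (2). □

## 4 Optimality properties

**Stable configurations:** A useful reference configuration depends on the potentials, and so do its margins. We therefore prove estimates for all nearly locally optimal configurations at once. Call $\mathbf y$ *$\tau$-stable* if $\sum_i(m_i)_-\le\tau^2n$.

**Lemma 1.** *Assume A1 and A2. Whp the following hold for all $\tau\in[\beta^2,1]$ and all $\tau$-stable $\mathbf y$.*

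*(a) For $r\ge\tau$, at most $Crn$ indices have $|m_i|\le r$. If $q=2$ and $C\tau\le r\le1$, at least $crn$ indices have $m_i\in[r,2r)$.*

*(b) For $r\in[\tau,1]$, the principal submatrix of $W$ on $\{i:|m_i|\le r\}$ has norm at most $C\beta\sqrt r$. Also $\|W\|\le C\beta$.*

*(c) For all $u,u'\in\{-1,0,1\}^I$,*
$$|u^\top Wu'|\le C\beta\tau^{-1/2}\big(\tau^2n+\Gamma(u)+\Gamma(u')\big).$$

*(d) For every $i$, we have $\sum_{i'}\big(|W_{ii'}|-\sigma|m_{i'}|/\tau\big)_+\le C\sigma\tau n$.*

*Proof.* It suffices to treat $\tau$ and $r$ that are powers of $\sqrt2$, with $[r,\sqrt2r)$ in place of $[r,2r)$. The upper bound in (a) is trivial for $r>1$. Since $\tau n\ge n^{2\varepsilon}$, it is enough in each case to bound the expected number of offending $\mathbf y$ by $\mathrm{poly}(n)e^{-\tau n}$.

**The margins.** Fix $\mathbf y$ and put $\nu^2=1+(n-1)\sigma^2$. The margins at one node have the law of $m^\circ=(U_j-U_0)_{j=1}^{q-1}$, where the $U_j$ are independent $N(0,\nu^2)$. In particular $\Pr(m^\circ\ge0)=1/q$. Margins at distinct nodes $s,t$ share only the term $\theta_{st}(y_s,y_t)$, and so have covariance $\sigma^2$.

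Thus $m$ has the law of $\sigma\xi\mathbf 1$, with $\xi\sim N(0,1)$, plus independent node blocks of covariance $\nu^2\mathrm{Id}+(\nu^2-\sigma^2)\mathbf 1\mathbf 1^\top$. Given $\xi$, the blocks of $m$ are independent, and each is within total variation distance $C(\sigma|\xi|+\sigma^2)$ of $m^\circ$.

Consider three functions $f$: zero, the indicator of $[-r,r]$, and (for $q=2$) minus the indicator of $[r,\sqrt2r)$. The coordinates of $m^\circ$ have densities that are bounded above, and bounded below on $[0,2]$. Hence
$$q\,\mathbb E\exp\sum_j\big(f(m_j^\circ)-(m_j^\circ)_-/\tau\big)\le1+C\tau+e_f,$$
where $e_f$ is $0$, $Cr$ and $-cr$ respectively. The integrand is at most $e^q$, and $\mathbb Ee^{Cn\sigma|\xi|}\le2e^{C'\beta^2n}$. Multiplying over the nodes and averaging over $\xi$ therefore gives
$$q^n\,\mathbb E\exp\sum_i\big(f(m_i)-(m_i)_-/\tau\big)\le e^{C\tau n+e_fn}. \tag{5}$$

A $\tau$-stable configuration has $\sum_i(m_i)_-/\tau\le\tau n$. With $f=0$, inequality (5) shows that the expected number of such configurations is at most $e^{C_0\tau n}$. The other two choices of $f$ give (a), by Markov's inequality.

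The covariance $\Sigma$ of $m$ satisfies $\mathrm{Id}\preceq\Sigma\preceq C\,\mathrm{Id}$. A union bound over all $q^n$ configurations shows that whp they all have $\|m\|^2\le Cn$.

**Conditioning on the margins.** Fix $\mathbf y$, and condition on a value of $m$ that satisfies (a) and $\|m\|^2\le Cn$. It remains to show that (b)–(d) fail with conditional probability at most $\mathrm{poly}(n)e^{-C_1\tau n}$, for a constant $C_1>C_0+1$. Note that (a) implies
$$\sum_ie^{-|m_i|/(2\tau)}\le C\tau n. \tag{6}$$

Write $W=\bar W+W^\circ$, where $\bar W=\mathbb E[W\mid m]$. An entry of $W$ joining $s$ and $t$ is correlated only with the margins at $s$ and $t$, with covariances $O(\sigma^2)$. So the corresponding entry of $\bar W$ is at most $C\sigma^2(a_s+a_t)$ in absolute value, where $a_s$ is the norm of the block of $\Sigma^{-1}m$ at $s$. Since $\sum_sa_s^2\le Cn$, every $k\times k'$ submatrix of $\bar W$ has Frobenius norm at most
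$$C\sigma\beta\sqrt{k+k'}\le\sigma\sqrt{k+k'}. \tag{7}$$

The matrix $W^\circ$ is centred Gaussian and independent of $m$. By Jensen's inequality, any fixed convex function has no larger expectation at $W^\circ$ than at the unconditioned $W$. In particular, $u^\top W^\circ u'$ has variance at most $C\sigma^2\|u\|^2\|u'\|^2$.

**Part (b).** The index set has size at most $Crn$, so its unit sphere has a $1/4$-net of size $e^{Crn}$. A union bound over pairs of net points bounds the submatrix of $W^\circ$ by $C\sigma\sqrt{rn}=C\beta\sqrt r$, except with probability $e^{-C_1rn}$. Inequality (7) handles $\bar W$. The same argument with $r=1$ applies to all of $I$.

**Part (c).** Put $\Lambda=\tau n+(\Gamma(u)+\Gamma(u'))/\tau$. Applying (a) with $r=\sqrt{\tau\Lambda/n}\ge\tau$ gives
$$|u|+|u'|\le Crn+\tau\Lambda/r\le C\sqrt{\tau n\Lambda}\le C\Lambda .$$
By (7) and the Gaussian tail bound, except with probability $2e^{-C_2\Lambda}$ we have
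$$|u^\top Wu'|\le C\sigma\sqrt{|u||u'|\Lambda}\le C\sigma\sqrt{\tau n}\,\Lambda .$$
This is the claimed bound, and $C_2\ge1$ can be made as large as we wish. By (6), the failure probabilities sum to at most
$$2e^{-C_2\tau n}\prod_i\big(1+2e^{-|m_i|/\tau}\big)^2\le e^{-C_1\tau n}.$$

**Part (d).** By (7), the entries of $\bar W$ are at most $2\sigma$ in absolute value. So (a) gives $\sum_{i'}\big(|\bar W_{ii'}|-\sigma|m_{i'}|/(2\tau)\big)_+\le C\sigma\tau n$.

A row of the unconditioned $W$ consists of independent groups of $q-1$ variables, each $N(0,\sigma^2)$. For $Z\sim N(0,1)$ and $a\ge0$ we have $\mathbb Ee^{(q-1)(|Z|-a)_+}\le1+Ce^{-a}$. The convex comparison, Hölder's inequality within each group, and (6) give
$$\mathbb E\exp\sum_{i'}\big(|W^\circ_{ii'}|/\sigma-|m_{i'}|/(2\tau)\big)_+\le e^{C\tau n}.$$
Markov's inequality and a union bound over $i$ finish the proof. □

**Correctness of almost all variables:** The algorithm has three steps.

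1. Starting anywhere, change one label at a time as long as some margin is below $-\gamma^2/q$. Call the result $\mathbf y$. If this takes more than $qn^5$ moves, stop and output nothing.
2. Compute an upper bound $\gamma'$, accurate to within $\gamma$, on the largest eigenvalue of $W-\operatorname{diag}(|m_i|/2)$. Put $D_i=|m_i|/2+\gamma'$ and $\lambda=4\sigma/\gamma$.
3. Output $y_s$ at each node where Theorem 1 excludes all other labels.

**Theorem 2.** *The algorithm runs in polynomial time. On every input, its labels agree with every optimal configuration. Under A1 and A2, whp it leaves at most $C\delta n$ nodes undecided.*

*Proof.* The first claim is clear, and the second is Theorem 1. Whp the range of $E$ is at most $n^3$. Since $\gamma\ge1/n$, step 1 then ends within its allowance. Its output is $\gamma$-stable, so Lemma 1 applies with $\tau=\gamma$.

Let $r_k=2^k\gamma$, and let $L=O(\log n)$ be the first index with $r_L\ge1$. Put $A_k=\{i:|m_i|\le r_k\}$ for $0\le k<L$, with $A_{-1}=\emptyset$ and $A_L=I$. Put $F_k=A_k\setminus A_{k-1}$. By Lemma 1(b), every $u\in\mathbb R^I$ satisfies
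$$
\begin{aligned}
u^\top Wu&=\sum_{k=0}^Lu_{F_k}^\top W\big(u_{F_k}+2u_{A_{k-1}}\big)
\le\sum_{k=0}^LC\beta\sqrt{r_k}\,\|u_{F_k}\|\,\|u\|\\
&\le\sum_{k=0}^L\frac{r_k}4\|u_{F_k}\|^2+C\beta^2(L+1)\|u\|^2 .
\end{aligned}
$$
For $i\in F_k$ we have $r_k\le2|m_i|+\gamma$. Hence $\gamma'\le C\gamma$. All margins are at least $-\gamma$, so for some constant $C_3$,
$$m_i-D_i\ge|m_i|/2-C_3\gamma\qquad\text{for all }i. \tag{8}$$

Parts (d) and (a) of Lemma 1 now give
$$B_i\le\sum_{i'}\Big(|W_{ii'}|-\frac{\sigma|m_{i'}|}\gamma\Big)_++\sigma\sum_{i'}\Big(4C_3-\frac{|m_{i'}|}\gamma\Big)_+\le C\sigma\gamma n=C\delta .$$
Since $\delta\ge\gamma$, every undecided node has a margin with $|m_i|\le C\delta$. By Lemma 1(a), there are at most $C\delta n$ such nodes. □

The reference configuration is a good guess even when $\delta$ is large.

**Corollary 1.** *Under A1 and A2, whp every optimal configuration differs from $\mathbf y$ at no more than $C\gamma n=o(n)$ nodes.*

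*Proof.* By (8), a changed label with $|m_i|>4C_3\gamma$ contributes at least $C_3\gamma$ to the left side of (4). There are at most $C\gamma n$ other indices, and each contributes at least $-C_3\gamma$. The total is not positive. □

## 5 A matching conditional lower bound

A sound algorithm must be correct on atypical inputs as well as typical ones. We construct atypical inputs that look typical, and in which the optimal label of a given node is whichever one we choose.

**Hidden directions:** In the testing problem $\mathrm{HD}(d,K)$, the input consists of matrices $X_k\in\mathbb R^{2^kd\times d}$ for $k=1,\dots,K$. Under the *null law*, all entries are independent $N(0,1)$.

Under the *planted law*, a hidden vector $v$ is drawn uniformly from $\{\pm1\}^d$. Given $v$, the rows are independent, and are standard Gaussian on the orthogonal complement of $v$. The component of a row of $X_k$ along $v/\sqrt d$ is an independent copy of
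$$\zeta=\omega+N(0,\tfrac12).$$
Here $\omega$ takes each of the values $\pm R_k$ with probability $p_k$ and is zero otherwise, where
$$R_k=2^k\sqrt K,\qquad p_k=1/(4R_k^2).$$
The first three moments of $\zeta$ are those of $N(0,1)$.

**Hypothesis H.** *There is $\kappa>0$ such that, as $d\to\infty$ with $1\le K\le\kappa\log_2d$, every randomized, possibly non-uniform, polynomial-time test accepts the two laws with probabilities that differ by $o(1)$.*

This is a form of non-Gaussian component analysis. With three matching moments, problems of this type are believed to need about $d^2$ samples, on the evidence of statistical query and low-degree lower bounds [14, 15, 16]. Our problem supplies at most $2d^{1+\kappa}$ samples. Since its parameters grow with $d$, we check the low-degree bound directly, by the standard Hermite calculation (see [15]). This is evidence for H, and does not prove it.

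**Proposition 2.** *If $1\le K\le\frac1{20}\log_2d$, then uniformly over polynomials $f$ of degree at most $d^{1/4}$,*
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}.$$

*Proof.* Let $N\le2d^{21/20}$ be the number of rows. Let $a_{i,j}$ be the mean of the $j$th normalized Hermite polynomial at the variable $\zeta$ of row $i$. Put $\rho=v\cdot v'/d$ for independent hidden vectors $v,v'$. Expanding the likelihood ratio shows that the square of the best constant in the claimed inequality is
$$\sum_{\alpha\in\mathbb N^N,\ 1\le\|\alpha\|_1\le d^{1/4}}\mathbb E\rho^{\|\alpha\|_1}\prod_ia_{i,\alpha_i}^2 .$$

We have $a_{i,j}=0$ for $j=1,2,3$. For $j\ge4$ and $Z\sim N(0,1)$,
$$|a_{i,j}|=\frac{\big|\mathbb E\big(\omega+\sqrt{-1/2}\,Z\big)^j\big|}{\sqrt{j!}}\le\frac{(R_K+\sqrt j)^j}{(j/e)^{j/2}}\le(2R_K)^j .$$
A nonzero term of degree $t$ involves at most $t/4$ rows, so there are at most $2^tN^{t/4}$ such terms. Also $\mathbb E\rho^t\le(t/d)^{t/2}$. The sum is therefore at most
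$$\sum_{t\ge4}\big(8R_K^2N^{1/4}d^{-3/8}\big)^t\le\sum_{t\ge4}\big(CKd^{-1/80}\big)^t=o(1).\qquad\square$$

**The reduction:** We use the test matrices as couplings between $d$ nodes of small margin and $K$ groups of nodes with larger margins. Flipping the $d$ nodes according to $v$ releases energy in every group at once. This is the source of the logarithm.

**Theorem 3.** *Assume A1, A2, $q=2$ and Hypothesis H. There is $c>0$, depending only on $\varepsilon$ and $\kappa$, such that every sound polynomial-time algorithm leaves undecided an expected fraction of at least*
$$(1-o(1))\Pr(|Z|\le c\delta),\qquad Z\sim N(0,1).$$

*Proof.* We may assume that $\kappa\le\min\{\varepsilon,1/20\}$. Draw an instance $(h,J)$ and a uniformly random node $s$. Delete $s$ and its edges. After rescaling by $1+o(1)$, what remains is an instance of the same model on $n-1$ nodes, so Lemma 1 applies to it. Below, all vectors and matrices are indexed by these remaining nodes.

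**Step 1: a reference configuration from few queries.** Put $\mathbf y^0=\operatorname{sign}h$ and $\mathbf y^{j+1}=\operatorname{sign}(h+J\mathbf y^j)$. Whp $\mathbf y^0$ is $1$-stable, because its negative margins total at most $\|J\|n$ in absolute value.

Suppose that $\mathbf y^j$ is $\tau$-stable, and let $z$ indicate its negative margins. Then $\Gamma(z)\le\tau^2n$. The margin of $\mathbf y^{j+1}$ at $t$ is $|m_t|\pm2(Wz)_t$. The negative parts of these new margins therefore sum to $2u^\top Wz-\Gamma(u)$ for some $u\in\{-1,0,1\}^I$. By Lemma 1(c), this is at most $\tau^2n/4$ whenever $C_4\beta^2\le\tau\le1$, for a suitable constant $C_4$.

It follows that $\mathbf y:=\mathbf y^\ell$ is $C_4\beta^2$-stable for $\ell=\lceil\log_2n\rceil$. From now on $m$ and $W$ refer to $\mathbf y$. Put
$$b_t=J_{st}y_t,\qquad g=h_s+\sum_tb_t .$$
The $b_t$ are independent $N(0,\sigma^2)$ variables, independent of $m$ and $W$. If the nodes indicated by $z$ are flipped, the field at $s$ is $g-2b\cdot z$.

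**Step 2: embedding the test.** For a small constant $c_0$, put
$$K=\lfloor\kappa\log_2(\beta^2n)\rfloor,\qquad d=\Big\lfloor\frac{c_0^2\beta^2nK}{1024}\Big\rfloor,\qquad\mu=\frac{\sigma\sqrt{dK}}{32}.$$
Then $\mu\asymp\gamma$, $d\asymp\gamma n$ and $d\le c_0\mu n$. Also $K\le\kappa\log_2d$, $2^{K+1}\mu\le1$, and $n$ is polynomial in $d$.

By Lemma 1(a) and a binomial tail bound, whp we can choose for each $k=0,\dots,K$ a set
$$H_k\subseteq\{t:\ 2^k\mu\le m_t<2^{k+1}\mu,\ \ b_t\ge\sigma\},\qquad|H_k|=2^kd .$$
We take the first eligible nodes. If there are too few, we leave the instance unchanged.

Let $P_k$ be the orthogonal projection of $\mathbb R^{H_k}$ onto the complement of the span of the vectors $(y_ty^j_t)_{t\in H_k}$, for $0\le j\le\ell$. Its kernel has dimension at most $\ell+1$ and contains $\mathbf 1$. Given an independent input to $\mathrm{HD}(d,K)$, put
$$\Delta_k=P_k\big(\sigma X_k-W_{H_kH_0}\big)P_0,\qquad k=1,\dots,K.$$
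Form $W'$ from $W$ by adding $\Delta_k$ to the block $H_k\times H_0$, and $\Delta_k^\top$ to the opposite block. The new instance has couplings $y_tW'_{tt'}y_{t'}$, while all fields and the edges at $s$ are unchanged. The products $J\mathbf y^j$ are unchanged too, and hence so is $m$.

*Under the null law, the new instance has the same distribution as the old one.* To see this, condition on $s$, all fields, the edges at $s$, and the products $J\mathbf y^0,\dots,J\mathbf y^\ell$. These determine $g$, the sets $H_k$ and the projections $P_k$. Each query $\mathbf y^j$ is a function of $h$ and the earlier answers. So the conditional law of $J$ is that of a Gaussian matrix subject to fixed linear equations. The components $P_kW_{H_kH_0}P_0$ lie in directions that these equations leave free. They are therefore independent projected Gaussian matrices, independent of the rest of $W$. We have replaced them by fresh copies.

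In Steps 3–5 the input has the planted law, and all estimates hold whp.

**Step 3: a configuration of low energy.** Put $Q=\gamma^2n\asymp\mu d$ and $\eta=(\log n)^{-1/2}$. For all $z,z'\in\{0,1\}^I$,
$$
\begin{aligned}
|z^\top Wz'|&\le C\eta\big(Q+\Gamma(z)+\Gamma(z')\big),\\
0\le\Gamma(z)-m\cdot z&\le C\eta Q,\\
\textstyle\sum_t|b_t|z_t&\le C\eta\big(Q+\Gamma(z)\big).
\end{aligned}\tag{9}
$$
The first line is Lemma 1(c) with $\tau=\gamma$. The second follows from $C_4\beta^2$-stability. The third follows from $\max_t|b_t|\le\eta\gamma$ and $|z|\le C\gamma n+\Gamma(z)/\gamma$.

Write $N_k=2^kd$, and let $\boldsymbol\zeta=X_kv/\sqrt d$. The matrix $X_k$ is a projected Gaussian matrix plus $\boldsymbol\zeta v^\top/\sqrt d$. Since $\mathbb E\zeta^4\le CR_k^2$, Chebyshev's inequality gives $\|\boldsymbol\zeta\|^2\le2N_k$ for every $k$. Together with Lemma 1(b), this yields
$$\sigma\|X_k\|,\ \ \|W_{H_kH_0}\|,\ \ \|\Delta_k\|\ \le\ C\sigma\sqrt{N_k}. \tag{10}$$

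Let $O_k\subseteq H_k$ be the set of rows with $\omega=+R_k$. Let $z^\dagger$ indicate the union of the sets $O_k$ and $\{t\in H_0:v_t=1\}$. We have $|O_k|=(1+o(1))p_kN_k$, where $p_kN_k=d/(2^{k+2}K)$.

Put $e=\mathbf 1_{O_k}-p_k\mathbf 1$. Since $P_0\mathbf 1=0$ and $P_k\mathbf 1=0$, group $k$ contributes exactly $e^\top\Delta_kv$ to $z^{\dagger\top}(W'-W)z^\dagger$. Expand
$$e^\top\Delta_kv=\sigma e^\top X_kv-\sigma e^\top(\mathrm{Id}-P_k)X_kv-\sigma e^\top P_kX_k(\mathrm{Id}-P_0)v-e^\top P_kW_{H_kH_0}P_0v .$$
The first term has mean
$$\sigma\sqrt d\,N_kp_kR_k=\tfrac12\sigma N_k\sqrt{p_kd}=8\mu d/K,$$
and its relative variance is at most $2/(p_kN_k)$.

The vectors $e$ and $v$ have independent centred coordinates, and are independent of each other and of the original instance. Hence
$$\mathbb E\|(\mathrm{Id}-P_k)e\|^2\le p_k(\ell+1),\qquad\mathbb E\|(\mathrm{Id}-P_0)v\|^2\le\ell+1 .$$
Given an original instance that satisfies (10), the last term has second moment at most $p_k\|W_{H_kH_0}\|_F^2\le Cp_k\sigma^2N_kd$. Also $\|e\|^2\le2p_kN_k$.

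Relative to $8\mu d/K$, the three error terms are thus of order $\sqrt{\ell/N_k}$, $\sqrt{\ell/d}$ and $N_k^{-1/2}$. These are polynomially small in $d$. Markov's inequality and a union bound give $e^\top\Delta_kv=(8+o(1))\mu d/K$ for all $k$ at once. Consequently
$$z^{\dagger\top}(W'-W)z^\dagger=(8+o(1))\mu d,\qquad\Gamma(z^\dagger)\le2\mu d+\sum_{k=1}^K2^{k+1}\mu|O_k|\le3\mu d . \tag{11}$$

**Step 4: every optimum flips many nodes of $H_0$.** Let $(z,x_s)$ be any optimum of the new instance. With $x_s$ held fixed, $z$ minimizes
$$G(z)=m\cdot z-z^\top W'z+x_s\,b\cdot z .$$
By (9) and (11), we have $G(z)\le G(z^\dagger)\le-4\mu d$.

Let $z_k$ be the restriction of $z$ to $H_k$. By (10) and the identity $K\sigma^2d=1024\mu^2$,
$$z^\top(W'-W)z\le\sum_{k=1}^KC\sigma\sqrt{2^kd\,|z_k||z_0|}\le\sum_{k=1}^K\Big(\frac{2^k\mu}2|z_k|+\frac{C\sigma^2d}\mu|z_0|\Big)\le\frac{\Gamma(z)}2+C\mu|z_0| .$$
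Using (9) again, we obtain
$$\tfrac13\Gamma(z)+3\mu d\le C\mu|z_0| .$$
Since $|z_0|\le d$, it follows that $|z_0|\ge cd$ and $\Gamma(z)\le CQ$.

**Step 5: the other flips cannot cancel them.** Let $z'$ be the restriction of $z$ to the nodes outside $H_0\cup\dots\cup H_K$. At these nodes the rows of $W'$ and $W$ agree. As in (2), optimality gives $m_t\le2(Wz)_t+|b_t|$ whenever $z'_t=1$. Summing over $t$ and using (9) gives $\Gamma(z')\le C\eta Q$.

Put $\tau=\gamma\sqrt\eta$, which exceeds $C_4\beta^2$. Then
$$|b\cdot z'|\le\sum_t\big(|b_t|-\sigma|m_t|/\tau\big)_++\sigma\Gamma(z')/\tau .$$
The second term is at most $C\sqrt\eta\,\delta$. The first does not depend on $z$. Since $b$ is independent of $m$, inequality (6) bounds its conditional mean by $C\sigma\tau n=C\sqrt\eta\,\delta$. Hence $|b\cdot z'|=o(\delta)$.

Every node in the sets $H_k$ has $b_t\ge\sigma$. So there is a constant $c_1>0$ such that every optimum satisfies
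$$b\cdot z\ge\sigma|z_0|-o(\delta)\ge c_1\delta . \tag{12}$$

**Step 6: the test.** Let $\mathcal E$ be the event $|g|\le c_1\delta$. The variable $g$ is centred Gaussian with variance $2+o(1)$, and $\delta\ge1/n$. So we can sample the instance and $s$ conditionally on $\mathcal E$ in polynomial time, by rejection, with failure probability $o(1)$.

Given everything except $h_s$, the probability of $\mathcal E$ is at most $\Pr(|h_s|\le c_1\delta)\le C\Pr(\mathcal E)$. None of the exceptional events above involves $h_s$. They therefore still have probability $o(1)$ given $\mathcal E$.

Now embed the input of $\mathrm{HD}(d,K)$, run the algorithm, and accept if it labels $s$ by $+1$. Under the planted law, (12) shows that whp the field $g-2b\cdot z$ is negative at every optimum. Every optimum then has $x_s=-1$, so a sound algorithm leads to acceptance with probability $o(1)$.

By Hypothesis H, the same holds under the null law. By Step 2, this means that in the original model the algorithm labels $s$ by $+1$ with probability $o(1)$, given $\mathcal E$. Choosing the sets $H_k$ with $b_t\le-\sigma$ gives the same conclusion for the label $-1$. Thus $s$ is undecided with probability at least $(1-o(1))\Pr(\mathcal E)$. □

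**Remarks:** Hypothesis H is used only in Step 6. Without it, the proof shows that a sound algorithm that beats the stated bound by a constant factor yields a polynomial-time test with non-vanishing advantage for $\mathrm{HD}(d,K)$. The logarithm has the same origin in both theorems. Each dyadic range of margins costs the certificate a shift of order $\beta^2$, and each range used in the reduction gives back energy of order $\beta^2$ per node of $H_0$.

## 6 Conclusion

For complete graphs with independent Gaussian potentials in the range A2, sound certification extends far beyond the point where TRW fails. One eigenvalue computation certifies all but a fraction $O(\sigma^3n^2\log n)$ of the variables, for any fixed number of labels. For two labels, and under Hypothesis H, no polynomial-time method improves on this by more than a constant factor.

The analysis is asymptotic, and we have not tested the method experimentally. Theorem 1 applies to every pairwise energy, but our performance guarantee does not cover sparse graphs or structured couplings. It also remains open whether Hypothesis H can be replaced by a worst-case assumption.
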